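# Topological Identifiability: Recovering the Task–Factor Correspondence Without Recovering the Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual way to learn which latent factors a task uses is to identify the factors first. We ask whether this correspondence survives when the factors are mixed. In the additive-task model of Task-Completed Identifiability, the answer depends on the topology of the latent space. Suppose each factor is a circle, a sphere, SO(3), or any closed manifold with indecomposable mod 2 cohomology. Then the task–factor incidence matrix and the range of every factor's effect on every task are identified up to one permutation. This holds for every model, with no rank condition, sparsity constraint, genericity or environmental variation. The variances of the same effects are not identified. We characterize the latent spaces with this property among scalar factors, closed surfaces, and products of indecomposable manifolds. The recovered matrix in turn certifies individual factors: for nondegenerate effects, it guarantees a relevant factor exactly when that factor lies in no stopping set. The ranges remain linearly stable for continuous autoencoders with approximately correct heads.

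## 1 Introduction

Many questions about a collection of tasks concern structure. How many factors does a task use? Do two tasks share one? Does a change of environment act on a factor that a task needs? For example, we may want to know that two labels depend on one common angle, even if no coordinate of our representation equals that angle.

Existing theory answers these questions as a consequence of disentanglement. Task-Completed Identifiability (TCI; Anonymous, 2027) derives the task–factor correspondence from a Task-Relevant Rank Condition (TRC), which needs at least $m(m+3)/2$ scalar contrasts per relevant $m$-dimensional factor. Other approaches restrict attention to sparse candidates (Lachapelle et al., 2023a; Zheng et al., 2026; Park et al., 2026). In Euclidean space some restriction is unavoidable: rotating two standard Gaussian factors turns a task that uses one factor into a task that uses two.

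The TCI model also admits factors on manifolds. Its example of mixing under task observations is a flow on a torus (Anonymous, 2027, Appendix C.2). That flow mixes the relevant factors but leaves the incidence matrix unchanged. Could any equivalent model change it?

We show that none can. However a representation mixes the circles of a torus, each true circle must sweep out a whole candidate circle, and these sweeps can be matched one to one. Comparing a task along the sweeps through its maximum then determines the range of each effect.

**Contributions.** **(i)** We identify the incidence matrix and all effect ranges for a broad class of closed factors, and give exact criteria for when the incidence guarantee fails (Sections 3.1–3.2). **(ii)** We determine exactly which factors an incidence matrix guarantees to be identified (Section 3.3). **(iii)** We prove stability under approximate reconstruction and prediction, with no control of derivatives (Section 4).

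## 2 Problem Setup

### 2.1 Generative Model and Observations

We work in the TCI model. The state $S$ lies in a product $\mathcal S=\prod_{j=1}^d\mathcal S_j$ of connected, boundaryless smooth manifolds of positive dimension. The environment $U$ takes finitely many values, possibly only one, each with positive probability. We assume

$$p(s\mid u)=\prod_j p_j(s_j\mid u)>0,\qquad X=F(S)+\varepsilon,\qquad \eta_\tau(s)=b_\tau+\sum_j r_{\tau j}(s_j).$$

Given $(S,U)$, the response $Y_\tau$, $\tau\in[T]$, follows a fixed minimal regular exponential family with natural parameter $\eta_\tau(S)$. We call $r_{\tau j}$ the *effect* of factor $j$ on task $\tau$. All these functions are $C^2$, and $F$ is an embedding with closed image. The noise is independent of $(S,U,Y_{1:T})$ and has a known law whose characteristic function is nonzero on a dense set.

Two models are *equivalent* if they give the same law of $(X,U,Y_\tau)$ for each $\tau$. Hats denote a candidate model. A candidate is *standard* if both models have $d$ factors of one common dimension $m$, as TCI assumes.

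Stack the $\eta_\tau$ and the environmental contrasts $\log\{p(s\mid u)/p(s\mid u_0)\}$ into

$$\Psi(s)=\text{const}+\sum_j\psi_j(s_j)\in\mathbb R^q .$$

Equivalent models are related by a diffeomorphism $G=F^{-1}\circ\widehat F$ with $\widehat\Psi=\Psi\circ G$ (Appendix A).

### 2.2 Incidence and Effect Ranges

Let $I_\tau=\{j:r_{\tau j}\text{ is nonconstant}\}$, $I_*=\bigcup_\tau I_\tau$, and $M_{\tau j}=\mathbf 1\{j\in I_\tau\}$. We distinguish two targets.

- The *incidence is identified* if every equivalent standard candidate has a permutation $\pi$ with $\widehat I_\tau=\pi(I_\tau)$ for all $\tau$.
- *Factor $j$ is identified* if, for every such candidate, $G_j$ is a diffeomorphic function of a single candidate factor.

For a continuous function on a compact space, write $\operatorname{osc}f=\max f-\min f$. The *range* of factor $j$ in direction $c\in\mathbb R^q$ is

$$w_j(c)=\operatorname{osc}(c^\top\psi_j).$$

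If $c$ selects a binary task, this is the largest change in log-odds obtainable by changing factor $j$ alone. The ranges determine $M$. They also determine which factors each environment modulates.

## 3 Identification of the Correspondence

### 3.1 Prime Factors

Call a closed connected manifold of positive dimension *prime* if its algebra $H^*(\,\cdot\,;\mathbb F_2)$ is not a tensor product of two nontrivial graded algebras. Circles, spheres, real and complex projective spaces, SO(3), and all closed surfaces except the torus are prime (Appendix A).

**Theorem 1 (Identification of incidence and ranges).** *Suppose every true factor is prime. For every equivalent candidate, with any number $\widehat d$ of factors of any dimensions, there is a partition $J_1,\dots,J_{\widehat d}$ of $[d]$ such that*

$$\dim\widehat{\mathcal S}_a=\sum_{j\in J_a}\dim\mathcal S_j,\qquad \widehat w_a(c)=\sum_{j\in J_a}w_j(c)\quad(c\in\mathbb R^q).$$

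*In particular, a standard candidate has one permutation $\pi$ with*

$$\widehat w_{\pi(j)}=w_j\quad(j\in[d]),\qquad \widehat I_\tau=\pi(I_\tau)\quad(\tau\in[T]).\tag{1}$$

*For the task rows of $\Psi$, these conclusions also hold when the factors of either model are dependent, provided the latent laws have full support.*

Thus one binary task in one environment determines how many factors it uses and the range of each effect.

**Why mixing cannot change the ranges.** Consider circles. The map $E=G^{-1}$ acts on first homology by an invertible matrix. A nonzero term of its determinant gives a permutation $\pi$ such that moving $s_j$ around its circle makes $\widehat s_{\pi(j)}$ take every value.

Start this motion at a maximizer of $c^\top\Psi$. In true coordinates the function falls by at most $w_j(c)$. In candidate coordinates it falls at some point by at least $\widehat w_{\pi(j)}(c)$, since the other terms started at their maxima and cannot compensate. Hence $\widehat w_{\pi(j)}(c)\le w_j(c)$. Both sides sum over $j$ to $\operatorname{osc}(c^\top\Psi)$, so equality holds throughout. Appendix B replaces the determinant by an exchange argument that covers all prime factors.

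The choice of range as the measure of importance matters.

**Proposition 1 (Variances are not identified).** *There are two equivalent models on $S^1\times S^1$, each with a single binary task of logit $\cos s_1+2\cos s_2$, in which the two effects have variances $(23/30,\,22/30)$ and $(7/30,\,38/30)$, respectively.*

### 3.2 Which Latent Spaces Fix the Correspondence

Call a product of $d\ge2$ factors of dimension $m$ *incidence-rigid* if the incidence is identified in every model on it.

**Theorem 2 (Exact criteria).**

*(a) Suppose each factor is a product of prime manifolds, called pieces. The space is incidence-rigid if and only if the given grouping is the only partition of the set of all pieces into groups of total dimension $m$. In that case all of Eq. (1) holds.*

*(b) A product of scalar factors is incidence-rigid if and only if every factor is a circle.*

*(c) A product of closed surfaces is incidence-rigid if and only if at most one factor is a torus.*

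For example, the pair of factors $S^1\times\mathrm{SO}(3)$ and $S^2\times S^2$ is incidence-rigid. Two copies of $S^2\times S^2$ are not.

### 3.3 From the Correspondence to Individual Factors

Since $M$ is now determined by the observations, we can ask which factors it certifies. Call a model *nondegenerate* if $Dr_{\tau j}$ has rank $m$ on a dense subset of $\mathcal S_j$ whenever $j\in I_\tau$. For circles, this says that no relevant effect is constant on an arc.

As in erasure decoding (Di et al., 2002), call $J\subseteq I_*$ a *stopping set* if $|I_\tau\cap J|\ne1$ for every task. Unions of stopping sets are stopping sets, so there is a largest one, $J_*$, possibly empty. To find it, start with $I_*$ and repeatedly delete a factor that is the only remaining factor of some task.

**Theorem 3 (Factors certified by incidence).** *Fix prime factors of dimension $m$, an incidence matrix, and response families with at least $m$ natural parameters each.*

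*(a) In every nondegenerate model with this incidence, every factor in $I_*\setminus J_*$ is identified.*

*(b) In some nondegenerate model with this incidence, no factor in $J_*$ is identified.*

In part (a), any linear image of $\Psi$ with nondegenerate effects, such as an environmental contrast, can serve as an additional task.

For instance, $k$ binary tasks with a triangular incidence pattern and nonzero diagonal identify $k$ circular factors, for all nondegenerate effects. TRC needs $2k$ contrasts. For spheres $S^m\subset\mathbb R^{m+1}$ with $m\ge2$ and affine $\psi_j$, as in von Mises–Fisher models, TRC never holds: the derivatives of $\psi_j$ span at most $m+1<m(m+3)/2$ dimensions. Theorems 1 and 3 still apply.

## 4 Stability under Approximate Fit

Closeness of observable laws does not control the derivatives that enter TRC (Anonymous, 2027, Appendix D.4). Our argument uses only function values, and it does not need an invertible encoder.

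Let $\varrho>0$ be the reach of the compact $C^2$ submanifold $F(\mathcal S)$. Nearest-point projection onto it is well defined and continuous at distances below $\varrho$ (Federer, 1959).

**Theorem 4 (Stability).** *Let $\mathcal S$ have $d$ prime factors of dimension $m$, and let $\widehat{\mathcal S}$ be a product of $d$ closed connected $m$-manifolds. Suppose a continuous encoder $e:F(\mathcal S)\to\widehat{\mathcal S}$ and a continuous decoder $g$ on $\widehat{\mathcal S}$ satisfy*

$$\|g(e(v))-v\|<\varrho\qquad(v\in F(\mathcal S)).$$

*Then there is a permutation $\pi$, depending only on the homotopy class of $e$, with the following property. For all continuous real functions $f=\sum_jf_j(s_j)$ and $\widehat f=\sum_a\widehat f_a(\widehat s_a)$ with $\|\widehat f\circ e\circ F-f\|_\infty\le\epsilon$,*

$$-2d\epsilon\ \le\ \operatorname{osc}\widehat f_{\pi(j)}-\operatorname{osc}f_j\ \le\ 2\epsilon\qquad(j\in[d]).$$

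Suppose scalar task heads are each fitted within $\epsilon$ and all nonzero true ranges exceed $2(d+1)\epsilon$. Keeping the learned effects whose range exceeds $2\epsilon$ then recovers $M$ exactly, up to $\pi$. No search over factor subsets is needed.

## 5 Discussion and Conclusion

For prime factors, the task–factor correspondence is identified whether or not the factors are. It can therefore be recovered first and then used to certify individual factors, which reverses the usual order of argument.

**Limitations.** The results need full support on a product space, and they fail for Euclidean factors. A correct incidence matrix does not make a mixed factor safe to edit. Theorem 4 assumes uniform errors on clean observations and says nothing about optimization. We report no experiments.

**Future work.** Theorem 2 leaves open closed manifolds of dimension at least three that are not products of prime manifolds. We also do not know whether the factor $d$ in Theorem 4 is necessary.

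## A Observational Equivalence and Topological Preliminaries

**The comparison map.** We recall the argument of Anonymous (2027, Lemma 1). Dividing Fourier transforms by that of the noise shows that equivalent models give the same law of $(F(S),U,Y_\tau)$. The support of $F(S)$ is the image of $F$, so the two images agree and $G=F^{-1}\circ\widehat F$ is a diffeomorphism.

By minimality, the conditional law of $Y_\tau$ given $F(S)$ determines $\eta_\tau\circ F^{-1}$ almost everywhere. The environmental contrasts are log Radon–Nikodym derivatives between laws of $F(S)$. Continuity and full support now give $\widehat\Psi=\Psi\circ G$ everywhere. Independence of the factors plays no role for the task rows.

Conversely, suppose a diffeomorphism $G$ pulls the latent laws back to product laws and the $\eta_\tau$ back to additive functions. Then $\widehat F=F\circ G$ defines an equivalent candidate. All our counterexamples take this form.

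**Cohomology.** Coefficients are in $\mathbb F_2$. We use three standard facts (Hatcher, 2002, Chapter 3).

1. The cohomology algebra of a product of closed manifolds is the tensor product of their algebras.
2. A closed connected $n$-manifold has $H^n=\mathbb F_2$, no higher cohomology, and a nondegenerate product pairing into $H^n$.
3. A proper open subset of such a manifold has $H^n=0$. Hence a map into the manifold that is nonzero on $H^n$ is onto.

**Examples of primes.** A nontrivial tensor product needs at least two generators. Spheres, projective spaces and $\mathrm{SO}(3)\cong\mathbb{RP}^3$ have singly generated cohomology, so they are prime.

If the algebra of a closed surface splits, both tensor factors have top degree one. Since $\dim H^2=1$, each is $\mathbb F_2[x]/(x^2)$. Then $\dim H^1=2$ and all squares of degree-one classes vanish. The first property leaves the torus and the Klein bottle, and the second excludes the Klein bottle.

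## B Proofs of the Identification Results

### B.1 An Exchange Lemma

This subsection adapts Fitting's lemma and the Krull–Schmidt exchange argument. For related factorization theorems, see Crawley and Jónsson (1964), Wilkerson (1975), and Body and Douglas (1978). We need a statement about the blocks of a given isomorphism, so we include the proof.

An *algebra* here is a finite-dimensional, nonnegatively graded, commutative $\mathbb F_2$-algebra $A$ with $A^0=\mathbb F_2$. Maps are unital homomorphisms that preserve degree. An algebra other than $\mathbb F_2$ is *prime* if it has no nontrivial tensor factorization. Let $A^+$ be the ideal of positive degrees and put $QA=A^+/(A^+)^2$. We use two facts.

- A map $\phi$ is onto if and only if $Q\phi$ is onto, by induction on degree. Between algebras of equal dimension, $\phi$ is therefore an isomorphism whenever $Q\phi$ is invertible.
- A map out of a tensor product can be specified freely on each factor, and $Q(A\otimes B)=QA\oplus QB$. The inclusion $\mathrm{in}$ of a factor, and the projection $\mathrm{pr}$ that kills positive degrees in the other factors, induce the coordinate inclusion and projection on $Q$.

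**Lemma 1 (Dichotomy).** *Let $P$ be prime. If a map $\kappa:P\to P\otimes P$ has $Q\kappa=(\theta,1-\theta)$, then $\theta$ or $1-\theta$ is invertible.*

*Proof.* Put $\kappa_1=\kappa$ and

$$\kappa_{r+1}=(\mathrm{id}\otimes\mathrm{mult})\circ(\kappa\otimes\mathrm{id})\circ\kappa_r .$$

By induction, $Q\kappa_r=(\theta^r,1-\theta^r)$. Every self-map of a finite set has an idempotent power, so we can choose $r$ with $\omega=\theta^r$ idempotent.

Let $\alpha$ and $\beta$ be idempotent powers of $\mathrm{pr}_1\kappa_r$ and $\mathrm{pr}_2\kappa_r$. Then $Q\alpha=\omega$ and $Q\beta=1-\omega$. The subalgebras $B=\alpha P$ and $C=\beta P$ are retracts of $P$. Their inclusions therefore identify $QB$ with $\operatorname{im}\omega$ and $QC$ with $\operatorname{im}(1-\omega)$.

Multiplication $B\otimes C\to P$ and the map $(\alpha\otimes\beta)\kappa_r:P\to B\otimes C$ are both onto on $Q$, so both are onto. Comparing dimensions gives $P\cong B\otimes C$. Since $P$ is prime, $\omega=1$ or $\omega=0$. In the first case $\theta$ is invertible. In the second it is nilpotent, so $1-\theta$ is invertible. □

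**Lemma 2 (Block matching).** *Let $\lambda:\bigotimes_{a=1}^nB_a\to\bigotimes_iP_i$ be an isomorphism, with every $P_i$ prime. There is a partition $(J_a)$ of the indices $i$ such that each map*

$$\mathrm{pr}_{J_a}\circ\lambda\circ\mathrm{in}_a:\ B_a\to P_{J_a}:=\bigotimes_{i\in J_a}P_i$$

*is an isomorphism.*

*Proof.* It suffices to treat $n=2$. For larger $n$, split off $B_1$ and apply induction to the resulting isomorphism on $B_2\otimes\dots\otimes B_n$.

*Step 1: Assigning one prime.* Let $\phi:\bigotimes_iP_i\to B_1\otimes B_2$ be any isomorphism, and fix $i$. Put $\beta_a=\mathrm{pr}_i\,\phi^{-1}\,\mathrm{in}_a:B_a\to P_i$. On $Q$, the map $(\beta_1\otimes\beta_2)\,\phi\,\mathrm{in}_i:P_i\to P_i\otimes P_i$ has components

$$\theta_a=Q(\mathrm{pr}_i\,\phi^{-1}\,\mathrm{in}_a\,\mathrm{pr}_a\,\phi\,\mathrm{in}_i),\qquad\theta_1+\theta_2=1 .$$

By Lemma 1, some $\theta_a$ is invertible. Define $\phi'$ to equal $\mathrm{in}_a\,\mathrm{pr}_a\,\phi$ on $P_i$ and $\phi$ on the other primes. Then $Q(\phi^{-1}\phi')$ is the identity on each $QP_k$ with $k\ne i$, and its $(i,i)$ block is $\theta_a$. It is block triangular and invertible, so $\phi'$ is an isomorphism.

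*Step 2: Assigning all primes.* Start with $\phi=\lambda^{-1}$ and apply Step 1 to each prime in turn. Each application changes the map on one prime only. We obtain a partition $(J_1,J_2)$ for which the tensor product of the two maps $\mathrm{pr}_a\,\lambda^{-1}\,\mathrm{in}_{J_a}:P_{J_a}\to B_a$ is an isomorphism. Both maps are then injective, and hence bijective by counting dimensions.

*Step 3: Inverting.* The invertible $2\times2$ block matrix $Q\lambda^{-1}$ has invertible diagonal blocks. The diagonal blocks of $Q\lambda$ are the inverses of its two Schur complements, so they are invertible too. Since $\dim B_a=\dim P_{J_a}$, the claim follows. □

### B.2 Slices and Ranges

A *$J$-slice* of a product is obtained by fixing the coordinates outside $J$.

**Lemma 3 (Surjective slices).** *Let $E:\prod_i\mathcal P_i\to\prod_a\widehat{\mathcal S}_a$ be a continuous map that induces a cohomology isomorphism, where the $\mathcal P_i$ are prime and the $\widehat{\mathcal S}_a$ are closed connected manifolds. Then $E$ is onto. Moreover, there is a partition $(J_a)$, depending only on $E^*$, such that the restriction of $E_a$ to any $J_a$-slice induces a cohomology isomorphism. This restriction is onto $\widehat{\mathcal S}_a$, and $\dim\widehat{\mathcal S}_a=\sum_{i\in J_a}\dim\mathcal P_i$.*

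*Proof.* Apply Lemma 2 to $\lambda=E^*$. Whatever values are fixed, the restriction of $E_a$ to a $J_a$-slice induces $\mathrm{pr}_{J_a}E^*\,\mathrm{in}_a$. Facts 2 and 3 of Appendix A give the dimensions and both surjectivity claims. □

**Lemma 4 (Range comparison).** *Let $E:\prod_{a=1}^n\mathcal A_a\to\prod_{a=1}^n\widehat{\mathcal S}_a$ be a continuous surjection between products of compact spaces, such that $E_a$ maps every $\{a\}$-slice onto $\widehat{\mathcal S}_a$. Let $f=\sum_af_a$ and $\widehat f=\sum_a\widehat f_a$ be continuous additive functions on the two products, and put $\delta=\operatorname{osc}(\widehat f\circ E-f)$. Then*

$$-n\delta\le\operatorname{osc}\widehat f_a-\operatorname{osc}f_a\le\delta .$$

*Proof.* Choose $s^0$ such that $E(s^0)$ maximizes $\widehat f$, and hence maximizes each of its summands. On the $\{a\}$-slice through $s^0$, choose $s^1$ such that $E_a(s^1)$ minimizes $\widehat f_a$. Then

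$$\operatorname{osc}\widehat f_a\le\widehat f(E(s^0))-\widehat f(E(s^1))\le f(s^0)-f(s^1)+\delta\le\operatorname{osc}f_a+\delta .$$

The $n$ differences $\operatorname{osc}\widehat f_a-\operatorname{osc}f_a$ sum to $\operatorname{osc}(\widehat f\circ E)-\operatorname{osc}f\ge-\delta$. Each is at most $\delta$, so each is at least $-n\delta$. □

**Proof of Theorem 1.** The candidate space is diffeomorphic to $\mathcal S$, so its factors are closed. Apply Lemma 3 to $E=G^{-1}$, and put $\mathcal A_a=\prod_{j\in J_a}\mathcal S_j$. For any $c$, Lemma 4 applies to $f=c^\top\Psi$ and $\widehat f=c^\top\widehat\Psi$ with $\delta=0$. This gives the range identity, with a partition that does not depend on $c$.

For a standard candidate, the dimensions force each $J_a$ to be a singleton. Taking $c$ to be each coordinate vector of task $\tau$ gives $\widehat I_\tau=\pi(I_\tau)$. Independence was used only to make the environmental rows additive. □

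### B.3 Proof of Theorem 2

**(a)** Suppose the grouping is unique. Apply Lemma 3 to $G^{-1}$, with the pieces as the $\mathcal P_i$. Each resulting group has dimension $m$, so the groups are the true factors. Lemma 4 gives Eq. (1).

Now suppose there is a second grouping. Some two pieces lie in one true factor but in different new groups. Otherwise each true factor would be contained in a new group, and would equal it by dimension. Take one environment, a positive smooth density that factorizes over pieces, and a binary task whose logit is a sum of nonconstant smooth functions of these two pieces. Regrouping gives an equivalent standard candidate in which the task uses two factors instead of one.

**(b)** Circles are prime, so Theorem 1 gives sufficiency. If some factor is not a circle, we may take $\mathcal S_1=\mathbb R$ and $\mathcal S_2=(0,1)$ or $\mathbb R/\mathbb Z$. Use one environment, with $S_1$ standard normal and $S_2$ uniform, and one binary task with logit

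$$t=s_1+\cos2\pi s_2 .$$

The conditional density of $S_2$ given $t$ is proportional to $\exp\{-(t-\cos2\pi s_2)^2/2\}$, which is smooth, positive and periodic. Let $z$ be the integral of this conditional density from $0$ to $s_2$, taken modulo one on the circle.

The map $(s_1,s_2)\mapsto(t,z)$ is a diffeomorphism of $\mathcal S_1\times\mathcal S_2$. The variable $z$ is uniform and independent of $t$, and $t$ has a positive smooth density. Keeping the other factors gives an equivalent candidate whose task uses one factor instead of two.

**(c)** A torus contributes two circles as pieces, and every other surface is a single piece. A second grouping exists exactly when there are at least four circles. Apply (a). □

### B.4 Proof of Theorem 3

**(a)** Fix an equivalent standard candidate and take $\pi$ from Theorem 1. We maintain a set $R$ with $J_*\subseteq R\subseteq I_*$ such that, for each $k\in K:=I_*\setminus R$, we have $G_k(\widehat s)=\rho_k(\widehat s_{\pi(k)})$ with $\rho_k$ a diffeomorphism. Initially $R=I_*$.

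*Step 1: Choosing a factor.* If $R\ne J_*$, then $R$ is not a stopping set, so $I_\tau\cap R=\{j\}$ for some $\tau$ and $j$. We have $j\notin J_*$, since otherwise $|I_\tau\cap J_*|=1$.

*Step 2: Isolating its effect.* We know that $\widehat I_\tau=\pi(I_\tau)\subseteq\pi(K\cup\{j\})$. The identity $\widehat\eta_\tau=\eta_\tau\circ G$ therefore reads

$$r_{\tau j}(G_j(\widehat s))=\widehat r_{\tau,\pi(j)}(\widehat s_{\pi(j)})+\gamma(\widehat s_{\pi(K)})\tag{2}$$

for some function $\gamma$. Fix $\widehat s_{\pi(K)}$. Since $G$ and the $\rho_k$ are bijections, $G$ maps this slice onto a slice with fixed $s_K$. Both $G_j$ and $\widehat s_{\pi(j)}$ thus take all their values on it.

Maximizing coordinate $l$ of Eq. (2) over the slice gives $\gamma^l=\max r^l_{\tau j}-\max\widehat r^{\,l}_{\tau,\pi(j)}$. Hence $\gamma$ is constant.

*Step 3: Identifying the factor.* For $a\ne\pi(j)$, differentiating Eq. (2) gives $Dr_{\tau j}(G_j)\,D_aG_j=0$. The map $G_j$ is open, so $Dr_{\tau j}(G_j(\widehat s))$ is injective for a dense set of $\widehat s$. By continuity $D_aG_j=0$ everywhere, and by connectedness $G_j=\rho_j(\widehat s_{\pi(j)})$.

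Since $G$ is a diffeomorphism, $\rho_j$ is a surjective local diffeomorphism. Injectivity follows as in Anonymous (2027, Appendix B.2): each fiber of $G_j$ is connected and projects onto a discrete fiber of $\rho_j$, which must be a point. Remove $j$ from $R$ and repeat.

Theorem 1 holds for every direction $c$, so the same steps apply to linear images of $\Psi$.

**(b)** We localize the type of flow used in Anonymous (2027, Appendix C.2). Assume $J=J_*$ is nonempty, so that $|J|\ge2$. Fix $j_0\in J$, and put $\sigma_{j_0}=-1$ and $\sigma_j=1$ for $j\ne j_0$.

On each factor choose a chart $(x_j,y_j)\in\mathbb R^{m-1}\times\mathbb R$. Choose a smooth $\xi_j:\mathcal S_j\to\mathbb R^m$ that equals $(x_j,\sigma_jy_j^2)$ on a closed ball about the origin and has rank $m$ on a dense set. Such an extension exists by Baire's theorem, because full rank at any given point outside the ball is an open dense condition on extensions. Use one environment, with densities that are constant on these balls in the chosen coordinates.

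Set $r_{\tau j}=c_{\tau j}\xi_j$, padded with zeros if necessary, where

$$c_{\tau j}\ne0\iff j\in I_\tau,\qquad\sum_{j\in J}c_{\tau j}=0 .$$

This is possible because $|I_\tau\cap J|\ne1$. Scale the coefficients so that $\eta_\tau$ stays in the natural parameter space. The model is nondegenerate and has the required incidence. (The same construction, without $j_0$, supplies a model when $J$ is empty.)

In the charts, define

$$Z=\sum_{j\in J}\sigma_j\Big(\prod_{k\in J\setminus\{j\}}y_k\Big)\partial_{y_j},\qquad N=\sum_{j\in J}\|x_j\|^2+\sum_{k\in J\setminus\{j_0\}}(y_{j_0}^2+y_k^2).$$

Then $\operatorname{div}Z=0$ and $ZN=0$. Also $Z\xi_j=(0,2\prod_{k\in J}y_k)$ for every $j\in J$, so $Z\eta_\tau=0$.

The form $N$ is positive definite in the coordinates of $J$. For a cutoff $\chi$ with small support and equal to one near zero, $\chi(N)Z$ therefore extends by zero to $\mathcal S$. Its flow $\Phi_t$ preserves the latent law and every task, so $G=\Phi_t$ gives an equivalent candidate.

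Take a point near the origin with all $y_k\ne0$. There $D\Phi_t=\mathrm{Id}+t\,DZ+O(t^2)$. For small $t\ne0$, its $(y_j,y_k)$ entry is nonzero for all $j,k\in J$. Hence no $G_j$ with $j\in J$ depends on a single candidate factor. □

### B.5 Proof of Theorem 4

Put $E=e\circ F$ and $n=dm$, and let $\Pi$ be nearest-point projection onto $F(\mathcal S)$. The set

$$O=\{\widehat s:\operatorname{dist}(g(\widehat s),F(\mathcal S))<\varrho\}$$

is open and contains $E(\mathcal S)$. Define $L=F^{-1}\circ\Pi\circ g:O\to\mathcal S$. Projecting the segment from $v$ to $g(e(v))$ shows that $L\circ E$ is homotopic to the identity. Thus $H^n(O)\ne0$, and Fact 3 gives $O=\widehat{\mathcal S}$.

Now $E^*L^*=\mathrm{id}$, so $E^*$ is onto and is nonzero on the top class. By Fact 2, every nonzero homogeneous class has a multiple equal to the top class, so $E^*$ is also injective. Lemma 3 applies, and the dimensions make its partition a permutation. Lemma 4 with $\delta\le2\epsilon$ finishes the proof. □

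## C Comparison with Prior Results and Further Analysis

### C.1 Relation to Prior Identifiability Results

The identifiability results below cover settings that ours do not, including Euclidean or binary factors and, in some cases, general nonlinear tasks. For prime factors, Theorem 1 removes TRC entirely from the incidence conclusion of TCI.

| Approach | Main requirement | Relation to this paper |
|---|---|---|
| TCI (Anonymous, 2027); additive decoders (Lachapelle et al., 2023b) | Independence of first and second derivatives | Incidence and ranges need no derivative condition here. |
| Task sparsity (Lachapelle et al., 2023a; Park et al., 2026) | A rich task family and a sparse candidate | We allow any task family and every equivalent candidate. |
| Support recovery (Zheng et al., 2026; Li et al., 2026) | Enough variation within each task or observation group, with further conditions such as sparsity | We need no variation condition, and the task's latent block may itself be unidentified. |
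| Topological evaluation (Zhou et al., 2021) | Homology of conditional submanifolds | Topology scores a representation there. Here it constrains all representations. |

Two ingredients have precedents. Extracting a permutation from a nonzero determinant term is standard in the sparsity arguments above, where an assumed sparsity bound turns inclusions into equalities. Here the determinant is homological, and conservation of the total range supplies the equality. Also, comparing functions through the levels at which homology classes appear underlies the stability of persistence diagrams (Cohen-Steiner et al., 2007). That theory matches classes separately for each function, whereas an incidence matrix needs one matching for all tasks.

### C.2 Proof of Proposition 1

For $0<t<1$, put

$$p_t(s)=\sin^4s+t\cos2s=(\sin^2s-t)^2+t(1-t)>0 .$$

Every $p_t$ has average $3/8$ over the circle. Under the normalized density, $\cos s$ has mean zero and variance $(1/16+t/4)/(3/8)=(1+4t)/6$. Consider

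$$\mu_0=p_{9/10}(s_1)\,p_{1/40}(s_2),\qquad\mu_1=p_{1/10}(s_1)\,p_{9/40}(s_2).$$

These densities have equal mass. After normalization, they give the effects $\cos s_1$ and $2\cos s_2$ the stated variances. Define

$$Z=\big(\sin2s_1\sin^3s_2+\tfrac12\sin^3s_1\sin2s_2\big)\,\big(2\sin s_2\,\partial_1-\sin s_1\,\partial_2\big).$$

Direct differentiation gives $Z(\cos s_1+2\cos s_2)=0$ and

$$\operatorname{div}Z=4\cos2s_1\sin^4s_2-\sin^4s_1\cos2s_2=5(\mu_0-\mu_1).$$

Following Moser (1965), put $\mu_r=(1-r)\mu_0+r\mu_1$ and $V_r=Z/(5\mu_r)$ for $r\in[0,1]$. Then $\partial_r\mu_r+\operatorname{div}(\mu_rV_r)=0$. The time-one flow $\Phi$ of $V_r$ carries $\mu_0$ to $\mu_1$ and preserves the logit. Taking $G=\Phi^{-1}$ gives the equivalent model. □

### C.3 Unknown Links and Bounded Factors

**Proposition 2 (Monotone tasks).** *Let the true factors be prime and of a common dimension. Replace the additive parameters by scalar parameters*

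$$\eta_\tau=\Lambda_\tau\big(r_{\tau1}(s_1),\dots,r_{\tau d}(s_d)\big),$$

*with real effects and an unknown continuous $\Lambda_\tau$ that is strictly increasing in each argument. The incidence is identified among standard candidates of this form.*

*Proof.* Lemma 3 gives a permutation $\pi$ and shows that the candidate factors are also prime. In either model, the maximizers of the task parameter form the product of the sets of maximizers of its effects.

If $j\notin I_\tau$, the $\{j\}$-slice through a maximizer consists of maximizers. Its image under $G^{-1}$ projects onto $\widehat{\mathcal S}_{\pi(j)}$, so $\widehat r_{\tau,\pi(j)}$ is constant. Thus $\widehat I_\tau\subseteq\pi(I_\tau)$. Exchanging the two models gives $|I_\tau|\le|\widehat I_\tau|$, so equality holds. □

**Proposition 3 (Closed intervals).** *Eq. (1) also holds when every factor of both models is a circle or a closed interval, provided $G$ is a diffeomorphism up to the boundary.*

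*Proof.* Such a $G$ maps boundary facets to boundary facets. It preserves opposite pairs, since these are exactly the disjoint pairs.

If there are $k$ intervals, take $2^k$ copies of each space, indexed by sign vectors with one sign per opposite pair. Glue copies that differ in one sign along the corresponding pair of facets. This doubles every interval to a circle, and $G$ induces a homeomorphism between the resulting tori. Additive functions lift to continuous additive functions with the same ranges, so Lemmas 3 and 4 apply. □
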